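# Weak one-way dispersal can sustain rock-paper-scissors metacommunities with arbitrarily little spatial heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under primitive dispersal, permanence of a rock-paper-scissors metacommunity is decided by comparing a product of invasion rates with a product of exclusion rates (Schreiber and Killingback, 2013). We extend this criterion to landscapes in which strongly connected classes of patches are joined by one-way links. Dispersal within classes is arbitrary, and the links between classes are assumed sufficiently weak. Outside a null set of rates, we determine whether a given class is permanent. A class fed by two or more headwaters is permanent for almost all rates. Below a single extinction-prone headwater, a finite system of linear inequalities decides the outcome. Consequently, with at least three patches and equal mortality rates, any spatial variation in relative payoffs yields permanence in all patches but one under suitably directed dispersal. A small return flow preserves coexistence, except from initial states where some strategy is very rare. For two patches that differ only in their cyclically symmetric benefits and costs, we allow links of any strength and compute the critical dispersal rate.

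**Author's Summary.** Cyclic competitors that cannot coexist in any one patch may coexist in a landscape. When offspring can spread in all directions, guaranteed coexistence requires the patches to differ substantially. We show that when a patch exports a few offspring and imports none, very slight differences can be enough downstream. The slowing oscillations of the upstream patch give the downstream community time to recover.

**Keywords:** rock-paper-scissors game, permanence, heteroclinic cycle, directional dispersal, metacommunity dynamics

## Introduction

Three competitors form a rock-paper-scissors system when each displaces one rival and is displaced by the other. Lizard mating types and bacterial strains provide examples (Sinervo and Lively, 1996; Kerr et al., 2002). In a well-mixed patch where defeats cost more than victories gain, the competitors dominate in turn for ever longer periods, and their lowest frequencies tend to zero (May and Leonard, 1975; Hofbauer and Sigmund, 1998).

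Schreiber and Killingback (2013), building on Hofbauer and Schreiber (2010), determined when a network of patches prevents this loss. They assumed a primitive dispersal matrix, so that every patch can be reached from every other. Let $\mathcal I_i$ be the rate at which strategy $i$ invades a landscape held by the strategy it beats, and $\mathcal E_i$ its rate of decline in a landscape held by the strategy that beats it. They showed that the metacommunity is permanent if

$$\prod_i\mathcal I_i>\prod_i\mathcal E_i,\tag{1}$$

and that the boundary cycle attracts if the inequality is reversed. If patches differ only in the winners' benefits $b_i^r$ and the losers' costs $c_i^r$, then at low dispersal (1) becomes

$$\prod_i\max_r b_i^r>\prod_i\min_r c_i^r.\tag{2}$$

When (2) is reversed, no primitive dispersal matrix gives permanence. Spatial variation must therefore be large enough to bridge the gap between costs and benefits. Criteria based on invasion rates have since been developed for structured populations in fluctuating environments (Roth and Schreiber, 2014) and for larger communities (Hofbauer and Schreiber, 2022).

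Currents and prevailing winds can make dispersal one-way. Here we drop primitivity and allow any arrangement of weak one-way links between strongly connected classes of patches. The resulting criterion contains (1) as the case of one class, and it decides all but a null set of rates. In particular, downstream patches can be permanent when (2) fails by any margin and the spatial variation is arbitrarily small. We also examine how the direction of dispersal affects critical dispersal rates.

## Model and Methods

### Evolutionary games in directed landscapes

We use the model of Schreiber and Killingback (2013). Strategy indices are read modulo 3, and $i+1$ beats $i$. Let $x_i^r$ be the frequency of strategy $i$ in patch $r=1,\dots,n$. Its fecundity and the patch mean are

$$f_i^r=a^r+b_i^rx_{i-1}^r-c_i^rx_{i+1}^r,\qquad \bar f^r=\sum_i x_i^rf_i^r,$$

where $b_i^r>0$ and $0<c_i^r<a^r$. Mortality in patch $r$ is $m^r>0$, and a fraction $d_{sr}$ of the offspring from patch $s$ arrive in patch $r$. The dynamics are

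$$\frac{dx_i^r}{dt}=m^r\left(\frac{\sum_s d_{sr}f_i^sx_i^s}{\sum_s d_{sr}\bar f^s}-x_i^r\right).\tag{3}$$

A *dispersal matrix* $D=(d_{sr})$ is any nonnegative matrix with row sums at most one and no zero column.

The *classes* of $D$ are the strongly connected components of its directed graph. Write $w\preceq v$ if $w=v$ or a path leads from class $w$ to class $v$. A minimal class is a *headwater*. Since a class is affected only by those upstream of it, we lose nothing by assuming that one class $o$, the *outlet*, lies downstream of all the others.

Let $\mu(x)=\min_i\max_r x_i^r$ measure the regionally rarest strategy. The metacommunity is *permanent* if there is $\rho>0$ such that

$$\liminf_{t\to\infty}x_i^r(t)\ge\rho\quad\text{for all $i$ and all $r\in o$, whenever }\mu(x(0))>0.$$

For primitive $D$ the outlet is the whole landscape, and this is the usual definition. We call the metacommunity *extinction prone* if $\mu(x(t))\to0$ for a nonempty open set of initial states.

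### Analytical methods

Fix the classes, their order, and a dispersal matrix $D_0=(d^0_{sr})$ with no movement between classes. Its diagonal blocks need not be irreducible. A statement holds *for weak links* if, for some $\delta>0$, it holds for every dispersal matrix $D$ that has these classes and this order and lies entrywise within $\delta$ of $D_0$.

For a class $v$ and positive numbers $F^s$, consider the matrix

$$\left(m^r\,\frac{d^0_{sr}F^s}{\sum_\ell d^0_{\ell r}a^\ell}-m^r1_{r=s}\right)_{r,s\in v}.\tag{4}$$

The invasion rate $\mathcal I_i^v$ is its stability modulus (the largest real part of an eigenvalue) when $F^s=a^s+b_i^s$. The exclusion rate $\mathcal E_i^v$ is minus its stability modulus when $F^s=a^s-c_i^s$. Both are positive, because the stability modulus lies between the smallest and largest row sums.

Any primitive $D$ is covered by taking one class and $D_0=D$. Low dispersal with an arbitrary kernel $P$, that is, $D=(1-d)I+dP$ with $d$ small, is covered by taking $D_0=I$. In that case

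$$\mathcal I_i^v=\max_{r\in v}\frac{m^rb_i^r}{a^r},\qquad \mathcal E_i^v=\min_{r\in v}\frac{m^rc_i^r}{a^r}.\tag{5}$$

Our method is to derive a recursion for the times at which successive strategies invade each class (Appendices A and B). Its coefficients are

$$q_i^v=\frac{\min_{w\preceq v}\mathcal E_i^w}{\mathcal I_i^v},\qquad\text{and we set}\qquad \nu^v=q_1^vq_2^vq_3^v.$$

The minimum appears because a declining strategy can return to $v$ from any upstream refuge.

## Results

### Local coexistence

An isolated patch $r$ has ratio $\nu(r)=\prod_i c_i^r/b_i^r$. It is permanent if $\nu(r)<1$ and extinction prone if $\nu(r)>1$ (Hofbauer and Sigmund, 1998). In the second case each circuit near the boundary lasts about $\nu(r)$ times as long as the one before. A headwater $h$ receives no immigrants, so criterion (1) applies to it and reads $\nu^h<1$. The question is what happens downstream when this fails.

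### Metacommunity coexistence

**The general criterion.** When there is a single headwater $h$, consider the following linear inequalities in unknowns $u_i^v$, one for each strategy $i$ and each class $v\ne h$:

$$0\le u_i^v\le u_i^w\le1\qquad(h\ne w\preceq v),\tag{6}$$

$$(1+q_{i+1}^v)\,u_i^v\ \ge\ 1+q_{i+1}^h\,u_{i+1}^v.\tag{7}$$

Here $u_i^v$ represents the time that class $v$ waits for strategy $i$, as a fraction of the time that the headwater waits. A solution is a schedule on which no class gets a full phase ahead of the headwater. Call a solution *strict* if all the inequalities (7) are strict. With one class the system is empty and counts as strictly solvable.

**Theorem 1.** *The following statements hold for weak links.*

1. *If some headwater has $\nu^h<1$, or two headwaters have different values of $\nu^h$, the metacommunity is permanent.*
2. *If there is one headwater $h$ and (6)–(7) has no solution, the metacommunity is permanent. In particular, it is permanent if $\nu^v<\nu^h$ for some class $v$.*
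3. *If there is one headwater $h$, $\nu^h>1$, and (6)–(7) has a strict solution, the metacommunity is extinction prone. If in addition $o\neq h$, there is also a nonempty open set of initial states from which all outlet frequencies stay bounded away from zero.*

With one class, Theorem 1 returns criterion (1). With more, the benchmark for $\nu^v$ rises from $1$ to $\max\{1,\nu^h\}$, so a more unstable headwater makes this sufficient condition easier to meet.

The theorem can be silent only when all headwaters share one value $\nu^h\geq 1$ and one of three things happens: there are several headwaters, $\nu^h=1$, or (6)–(7) is solvable but not strictly. In the last case, lowering all downstream invasion rates by any common factor makes a solution strict. By Fubini's theorem, the undecided rates $(\mathcal I_i^v,\mathcal E_i^v)$ therefore form a null set.

The criterion is simplest for cyclically symmetric payoffs, meaning that $b_i^r$ and $c_i^r$ do not depend on $i$. Suppose there is one headwater and $q^h>1$. Weak links then give permanence if $\min_{v\ne h}q^v<q^h$. If this inequality is reversed, $u_i^v\equiv1$ is a strict solution and the metacommunity is extinction prone.

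**Return flow.** If (2) is reversed and patches differ only in benefits and costs, any return flow that makes $D$ primitive destroys permanence. However, a small return flow endangers only states in which some strategy is already very rare.

**Proposition 2.** *Suppose the metacommunity is permanent for $D$. There is $\rho>0$ with the following property. For every $\theta>0$ and every dispersal matrix $D'$ sufficiently close to $D$ (depending on $\theta$), solutions for $D'$ with $\mu(x(0))\ge\theta$ satisfy $\liminf_{t\to\infty}\mu(x(t))\ge\rho$. If $D'$ is primitive, these solutions share an eventual positive lower bound for every strategy in every patch.*

**How much heterogeneity is needed.** Together these results replace (2) by the requirement that the patches are not all alike.

**Theorem 3.** *Let $n\ge3$, and let $m^r=m$ and $\nu(r)>1$ for all $r$. The following are equivalent.*

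- *(a) The relative payoffs $(b_i^r/a^r,\ c_i^r/a^r)_{i=1,2,3}$ are not the same in all patches.*
- *(b) Some dispersal matrix whose outlet has $n-1$ patches gives permanence.*
- *(c) For each $\theta>0$, some primitive dispersal matrix gives $\liminf_{t\to\infty}x_i^r(t)>0$ for all $i,r$ whenever $\mu(x(0))\ge\theta$.*

*Under (a), there is a patch $h$ such that $(1-d)I+dP$ gives permanence for all small $d>0$, whenever $P$ is a stochastic kernel with headwater $\{h\}$ and with the remaining patches forming the outlet.*

For example, Schreiber and Killingback (2013) simulate 30 patches with $c^r=1+(r-1)A/30$ and $b^r=0.85c^r$. Condition (2) requires the amplitude $A$ to exceed about $0.18$. If patch 1 is the headwater, then $q^o=q^h/(1+29A/30)$, so every $A>0$ gives permanence at low dispersal.

### Critical dispersal rates

For two patches with symmetric payoffs we can treat links of every strength.

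**Theorem 4.** *Consider patches $h$ and $o$ with $a^r=m^r=1$. Let every benefit and cost equal $b'$ and $c'>b'$ in $h$, and $b$ and $c$ in $o$. Let $d_{hh}=1-d$, $d_{ho}=d$, $d_{oh}=0$ and $d_{oo}=1$, where $0<d<1$. Put $d^*=\min\{d_1,d_2\}$, where*

$$d_1=\frac{b\,(b^2+bc+c^2)}{(2b+c)^2},\qquad d_2=\max\left\{\frac{b-b'}{1+b'},\ \frac{bc'-b'c}{b'+c'}\right\}.$$

*The metacommunity is permanent if $d<d^*$ and is not permanent if $d>d^*$.*

For any two different extinction-prone patches of this kind, at least one direction of flow has $d^*>0$. If $b'=0.10$, $b=0.11$ and $c=c'=0.9$, then $d^*=1/110$, although every cost is more than eight times every benefit.

Direction also matters for primitive dispersal. The main text of the preprint of Schreiber and Killingback states, with no condition on the kernel, that unconditional dispersal gives persistence below a threshold and an extinction-prone metacommunity above it. A condition is needed, and the all-to-all kernel of their simulations satisfies it.

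**Proposition 5.** *Let $a^r=a$, $m^r=m$ and $D=(1-d)I+dP$, with $P$ irreducible and stochastic. If $P$ is doubly stochastic, then $\prod_i\mathcal E_i/\mathcal I_i$ is nondecreasing in $d\in(0,1)$ for all payoffs. Otherwise, for any $0<d'<d''<1$, there are payoffs for which the metacommunity is extinction prone at $d'$ and permanent at $d''$.*

## Discussion

Under primitive dispersal, a solution near the boundary passes through each phase almost simultaneously in all patches, so the single-strategy equilibria decide its fate. One-way links allow a downstream class to move on to paper while the headwater still holds rock. If this lead accumulates, scissors eventually returns before rock has left the headwater. All three strategies are then common in the landscape at once. Two headwaters with different ratios $\nu^h$ produce the same event, because one must lap the other.

The geometric growth of residence times near a heteroclinic cycle is classical (May and Leonard, 1975; Gaunersdorfer, 1992). Ashwin and Field (2005) studied the relative timing of uncoupled attractors of this type, and Pikovsky and Nepomnyashchy (2023) used a piecewise-constant model for two mutually coupled cycles. Our recursion develops these ideas for one-way networks. Serrao and Täuber (2021) found in simulations that a stable region can rescue a vulnerable one. Here every patch may be extinction prone on its own.

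The results have three limitations. Theorem 1 requires weak links, and Theorem 4 shows that stronger links can change the outcome. The undecided null set includes the natural case of identical extinction-prone headwaters. Finally, the lower bound $\rho$ comes from a compactness argument, and frequencies may become extremely small before it takes effect. We make no claim about finite populations.

## Appendix A. Successive invasions

Write (3) as $d\mathbf x_i/dt=G_i(x)\mathbf x_i$, where

$$G_i(x)_{rs}=m^r\left(\frac{d_{sr}f_i^s}{\sum_\ell d_{\ell r}\bar f^\ell}-1_{r=s}\right).$$

Let $X_i^v$ be the largest frequency of strategy $i$ in the classes $w\preceq v$, so that $\mu=\min_iX_i^o$. Put $\bar m=\max_rm^r$.

For small $\delta$, constants denoted by $K$ depend only on the payoffs, the mortalities and $D_0$. Constants denoted by $C$ may also depend on $D$ and on the small parameters chosen below. Neither depends on the solution, and both may change from line to line.

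The matrices $G_i$ are bounded, and $G_i\ge-\bar mI+D^T/C$ entrywise. Hence, for $s\ge0$ and $r\in v$,

$$e^{-\bar ms}X_i^v(t)\le X_i^v(t+s)\le e^{Ks}X_i^v(t),\qquad x_i^r(t+1)\ge X_i^v(t)/C.\tag{A1}$$

The first lemma is the standard passage from uniform weak persistence to uniform persistence (Freedman and Moson, 1990; Hirsch et al., 2001), in the form that we need.

**Lemma A1.** *Let $Z$ be a compact set of states and $\eta_0>0$. Suppose every solution starting in $Z\cap\{\mu>0\}$ has $\mu>\eta_0$ at some time $t\ge1$. Then there is $\rho>0$ such that, for each $\theta>0$, there are neighborhoods $N$ of $Z$ and $\mathcal N$ of $D$ with the following property. Every solution for $D'\in\mathcal N$ that stays in $N$ and has $\mu(x(0))\ge\theta$ eventually satisfies $\mu\ge\rho$.*

*Proof.* The set $Z\cap\{\mu\ge\theta\}$ is compact. By continuous dependence, there are an open set $O_\theta$ containing it and a time $t_\theta$ such that, for $D'$ near $D$, every solution from $O_\theta$ has $\mu>\eta_0$ at some time in $[1,t_\theta]$. Put $N_\theta=O_\theta\cup\{\mu<\theta\}$ and $N=N_\theta\cap N_{\eta_0}$. Apply this observation once with $\theta$ and then repeatedly with $\eta_0$. Between the resulting times, (A1) gives $\mu\ge\rho:=\eta_0\exp(-\bar mt_{\eta_0})$. ∎

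Taking $Z$ to be the whole state space and using (A1) proves Proposition 2.

Let $\Phi_i^v(t,s)$ be the propagator of the diagonal block of $G_i(x(t))$ belonging to $v$. Immigration is nonnegative, so the frequencies in $v$ satisfy $\mathbf x_i^v(t)\ge\Phi_i^v(t,s)\mathbf x_i^v(s)$. Given $\zeta>0$, say that $j$ *dominates* $v$ when $x_j^r\ge1-\zeta$ for all $r\in v$.

**Lemma A2.** *Let $0<\epsilon<\min_{i,v}\mathcal I_i^v$. Choose $\zeta\in(0,1/3)$ sufficiently small, and then $\eta,\delta\in(0,\zeta)$ sufficiently small. For each $D$ with the given classes and order within $\delta$ of $D_0$, there is $L\ge1$ such that the following hold.*

- *(a) If $X_j^v(t_0)\ge\eta$ and $X_{j+1}^v\le\eta$ on $[t_0,t_1]$, then $j$ dominates $v$ on $[t_0+L,t_1]$. If only $X_j^v(t_0)>0$, the same holds with a delay depending on $X_j^v(t_0)$.*
- *(b) If $j$ dominates $v$ on $[s,t]$, then*
$$C^{-1}e^{(\lambda-\epsilon)(t-s)}\mathbf 1\le\Phi_i^v(t,s)\mathbf 1\le Ce^{(\lambda+\epsilon)(t-s)}\mathbf 1,$$
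*where $\lambda=\mathcal I_i^v$ for $i=j+1$ and $\lambda=-\mathcal E_i^v$ for $i=j-1$.*
- *(c) If $X_j^v(t_0)\ge\eta$ and $X_{j+1}^v(t_0)>0$, the first time $t_1\ge t_0$ with $X_{j+1}^v\ge\eta$ is finite, and $X_j^v\ge\eta e^{-\bar mL}$ on $[t_0,t_1]$.*

*Proof.* (a) In a patch with $x_{j+1}=0$,

$$f_j-\bar f=(1-x_j)\bigl(b_j(1-x_j)+c_{j-1}x_j\bigr).$$

By Lipschitz continuity there is therefore $\gamma\in(0,1/2]$ such that $f_j/\bar f\ge1+\gamma(1-x_j)-Kx_{j+1}$ in every patch and state. Thus $x_j^sf_j^s/\bar f^s\ge\psi(x_j^s)$ for $s\in v$, where $\psi(y)=y(1+\gamma(1-y)-K\eta)$. For small $\eta$, the function $\psi$ is increasing on $[0,1]$.

The fraction in (3) is an average of the numbers $x_j^sf_j^s/\bar f^s$ with weights proportional to $d_{sr}\bar f^s$. For $r\in v$, patches outside $v$ have total weight at most $K\delta$. So $y=\min_{r\in v}x_j^r$ satisfies, almost everywhere,

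$$\dot y\ge m^ry\bigl[\gamma(1-y)-K(\eta+\delta)\bigr],$$

where $r$ is a minimizing patch. Take $K(\eta+\delta)\le\gamma\zeta/2$. Then $\dot y/y$ is bounded below by a positive constant while $y\le1-\zeta$. Since $y(t_0+1)\ge X_j^v(t_0)/C$, (a) follows.

(b) While $j$ dominates $v$, the block of $G_i$ lies entrywise between two constant matrices. They are obtained from (4) by replacing $d^0_{sr}$ in the numerator with $(1\pm K(\zeta+\delta))d_{sr}$. By continuity, their stability moduli are within $\epsilon$ of $\lambda$ when $\zeta$ and $\delta$ are small. They are irreducible with nonnegative off-diagonal entries, so they have positive Perron eigenvectors. The comparison principle gives (b).

(c) If $t_1$ were infinite, (a), (b) and (A1) would make $\mathbf x_{j+1}^v$ unbounded. The lower bound follows from (A1) before time $t_0+L$ and from (a) afterwards. ∎

An *onset of $j$* in a headwater $h$ is a time at which

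$$X_j^h\ge\eta,\qquad X_{j-1}^h\ge\eta e^{-\bar mL},\qquad X_{j+1}^h>0.$$

Suppose there is only one headwater, and shift time so that $0$ is an onset of $j$. Put $k=j+2$ and define

$$T^v=\inf\{t\ge0:X_{j+1}^v(t)\ge\eta\},\qquad S^v=\inf\{t\ge T^o:X_k^v(t)\ge\eta\}.$$

The times $T^v$ are finite by Lemma A2(c). If $w\preceq v$, then $T^v\le T^w$ and $S^v\le S^w$.

**Lemma A3.** *Let $0<\sigma<\frac13\min_{i,v}q_i^v$, and put*

$$S_\pm^v=\min_{w\preceq v}\,(1+q_k^w\pm\sigma)\,T^w.$$

*If $\epsilon$ is small enough, then for each $D$ as in Lemma A2 there is $L_1\ge L$ such that $T^o\ge L_1$ implies*

$$S_-^v\le S^v\le S_+^v,\qquad X_k^v(t)\le e^{-\epsilon t}\quad\text{for }L_1\le t\le S_-^v.$$

*Proof.* Write $\hat{\mathcal E}^v=\min_{w\preceq v}\mathcal E_k^w$. By Lemma A2(a), $j$ dominates $v$ on $[L,T^v]$, and $j+1$ dominates $v$ on $[T^v+L,S^v]$.

*Upper bound.* Fix $w$, and choose $w'\preceq w$ with $\mathcal E_k^{w'}=\hat{\mathcal E}^w$. Since $k\equiv j-1$, (A1) gives $x_k^r(L)\ge1/C$ in $w'$. Strategy $j$ dominates $w'$ on $[L,T^w]$, so Lemma A2(b) and (A1) give

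$$x_k^r(T^w+L)\ge C^{-1}e^{-(\hat{\mathcal E}^w+\epsilon)T^w}\qquad(r\in w).$$

From then until $S^w$, Lemma A2(b) applies in $w$ with $\lambda=\mathcal I_k^w$. Frequencies cannot exceed one, so

$$S^w\le T^w+\frac{\hat{\mathcal E}^w+\epsilon}{\mathcal I_k^w-\epsilon}\,T^w+C.$$

For small $\epsilon$ and large $L_1$ this is at most $(1+q_k^w+\sigma)T^w$. Minimizing over $w\preceq v$ gives $S^v\le S_+^v$.

*Lower bound.* Define the convex function

$$\varphi^v(t)=-(\hat{\mathcal E}^v-\epsilon)\min\{t,T^v\}+(\mathcal I_k^v+\epsilon)\max\{t-T^v,0\}.$$

Split a time interval at $L$, $T^v$ and $T^v+L$, and apply Lemma A2(b). This gives $\|\Phi_k^v(t,s)\|\le Ce^{\varphi^v(t)-\varphi^v(s)}$ for $0\le s\le t\le S^v$.

For $w\preceq v$, the difference $\varphi^w-\varphi^v$ is nonpositive on $[0,T^v]$ and convex on $[T^v,\infty)$. Therefore

$$\varphi^w(s)+\varphi^v(t)-\varphi^v(s)\le\max\{\varphi^v(t),\varphi^w(t)\}\qquad(0\le s\le t).\tag{A2}$$

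Apply variation of constants, inductively from the headwater downstream. By (A2), each step costs at most a factor $C(1+t)$, and so

$$X_k^v(t)\le C(1+t)^n\exp\Bigl(\max_{w\preceq v}\varphi^w(t)\Bigr)\qquad(0\le t\le S^v).\tag{A3}$$

At $t=(1+q_k^w-\sigma)T^w$ we have $\varphi^w(t)=\epsilon t-\sigma\mathcal I_k^wT^w$. This is at most $-2\epsilon t$ provided $3\epsilon(1+q_k^w)\le\sigma\mathcal I_k^w$. By convexity, $\varphi^w(t)\le-2\epsilon t$ at all earlier times too.

Choose $L_1$ so that $C(1+t)^n\le e^{\epsilon t}$ and $e^{-\epsilon t}<\eta$ for $t\ge L_1$. Then $X_k^v(t)\le e^{-\epsilon t}<\eta$ for $L_1\le t\le\min\{S^v,S_-^v\}$. Since $S^v\ge L_1$ and $X_k^v(S^v)\ge\eta$, this forces $S^v>S_-^v$. ∎

## Appendix B. The coexistence criterion

We choose $\sigma$ first, then $\epsilon$, then $\zeta,\eta,\delta$. None of these choices depends on $D$. Lemma A3 also applies to each headwater regarded as a landscape by itself, and we take one $L_1$ that serves in all cases. An *encounter* is a time at which $\mu\ge\eta e^{-2\bar mL_1}$.

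**The recursion.** Suppose a headwater $h$ contains all three strategies. At time $1$, some strategy $j_0$ has $X_{j_0}^h\ge\eta$. Put $\tau_{j_0}=1$, and let $\tau_{j+1}$ be the first time $t\ge\tau_j$ with $X_{j+1}^h\ge\eta$. By Lemma A2(c), $\tau_j$ is an onset of $j$ for each $j>j_0$, and $X_j^h\ge\eta e^{-\bar mL}$ on $[\tau_j,\tau_{j+1}]$.

If $h$ is the only headwater, let $T_{j+1}^v$ denote the time $T^v$ measured from $\tau_j$. Thus $T_{j+1}^h=\tau_{j+1}-\tau_j$. At each onset there are three possibilities.

- If $T^o<L_1$, then $T^o$ is an encounter, by (A1).
- If $T^o\ge L_1$ and $S^o\le T^h$, then $S^o$ is an encounter. This follows from Lemma A2(c), applied to $j$ in $h$ and to $j+1$ in $o$.
- Otherwise Lemma A3 applies, and the next waiting times are $S^v-T^h$.

A solution with no encounter at any time $t\geq1$ therefore satisfies, for all large $j$, both $T_j^v\ge L_1$ and

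$$\min_{w\preceq v}(1+q_{j+1}^w-\sigma)T_j^w\ \le\ T_j^h+T_{j+1}^v\ \le\ \min_{w\preceq v}(1+q_{j+1}^w+\sigma)T_j^w.\tag{B1}$$

For $v=h$ this reads

$$q_{j+1}^h-\sigma\le T_{j+1}^h/T_j^h\le q_{j+1}^h+\sigma.\tag{B2}$$

**Proof of Theorem 1, parts 1 and 2.** By Lemma A1 and (A1), it suffices to show that every solution with $\mu(x(0))>0$ has an encounter at some time $t\ge1$. Suppose that one does not.

*Step 1: every headwater contains all three strategies.* Otherwise some headwater $h$ contains a strategy $j$ but lacks $j+1$. By Lemma A2(a), $j$ dominates $h$ at all large times. Apply Lemma A2(c) twice in the outlet. This gives a late time at which $X_{j+2}^o\ge\eta$ and $X_{j+1}^o\ge\eta e^{-\bar mL}$, and that time is an encounter.

*Step 2: part 1.* An encounter within a headwater is an encounter for the whole landscape. Hence each headwater satisfies (B2) and $T_j^h\ge L_1$ for all large $j$. If $\nu^h<1$, choose $\sigma$ with $\prod_i(q_i^h+\sigma)<1$. Then $T_j^h\to0$, a contradiction.

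Now let $1\le\nu^h<\nu^{h'}$, and choose $\sigma$ so that

$$\nu_+:=\prod_i(q_i^h+\sigma)<\prod_i(q_i^{h'}-\sigma)=:\nu_-.$$

Let $\tau_j$ and $\tau_j'$ be the onsets in $h$ and $h'$. By (B2), $\tau_{3j}=O(\nu_+^j)$, while $\tau'_{3j}$ is at least a positive multiple of $\nu_-^j$. Set $J(t)=j$ on $[\tau_j,\tau_{j+1})$, and define $J'(t)$ likewise. The two growth rates imply that $J-J'$ is unbounded above.

The difference $J-J'$ increases only at the times $\tau_j$, and only by one. So at some late $\tau_j$ it equals $-1$ modulo 3. At that time $h$ holds $j-1$ and $j$, and $h'$ holds $j+1$, each at frequency at least $\eta e^{-\bar mL}$ in some patch. This is an encounter.

*Step 3: part 2.* The ratios $U_j^v=T_j^v/T_j^h$ satisfy (6). By (B1) and (B2),

$$(1+q_{j+1}^v+\sigma)\,U_j^v\ge1+(q_{j+1}^h-\sigma)\,U_{j+1}^v.$$

Their upper limits along the three residue classes of $j$ satisfy the same inequalities. But if (6)–(7) has no solution, then by compactness this relaxed system has none for small $\sigma$. This is the required contradiction.

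Finally, any solution of (6)–(7) is positive and satisfies $q_{i+1}^vu_i^v\ge q_{i+1}^hu_{i+1}^v$. Multiplying over $i$ gives $\nu^v\ge\nu^h$, which proves the last assertion of part 2. ∎

**Proof of Theorem 1, part 3.** Multiply a strict solution by a factor slightly below one, so that it remains strict and $0<u_i^v<1$. Put $u_i^h=1$. Choose $\sigma$ so that $\prod_i(q_i^h-\sigma)>1$ and

$$(1+q_{i+1}^w-\sigma)\,u_i^w\ge1+(q_{i+1}^h+\sigma)\,u_{i+1}^v\qquad(w\preceq v,\ v\ne h).\tag{B3}$$

For $w=h$ this is possible because $u_{i+1}^v<1$. For $w\ne h$ it follows from strictness and (6). Since $u_i^w\le1$, inequality (B3) also gives

$$u_i^v<q_i^w/q_i^h\le\mathcal I_i^h/\mathcal I_i^w\qquad(w\preceq v,\ v\ne h).\tag{B4}$$

*Initial states.* For large $H$, consider the open set on which

$$e^{-H}<x_1^r<2e^{-H},\qquad x_2^r>1/3,\qquad x_3^r>1/3\qquad\text{for all }r.\tag{B5}$$

The time $\tau_0=0$ is an onset of strategy $3\equiv0$, and we define the later $\tau_j$ and $T_j^v$ from it. Strategy 3 dominates every $w\preceq v$ on $[L,T_1^v]$. Lemma A2(b) and variation of constants, with polynomial factors absorbed into $Ce^{\epsilon t}$, give

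$$T_1^v\ge\frac{H-C}{\max_{w\preceq v}\mathcal I_1^w+2\epsilon},\qquad T_1^h\le\frac{H+C}{\mathcal I_1^h-\epsilon}.\tag{B6}$$

By (B4), $T_1^v\ge u_1^vT_1^h$ for all $v$ when $\epsilon$ is small and $H$ is large.

*Induction.* Suppose that

$$T_j^v\ge u_j^vT_j^h\ \text{ for all }v,\qquad T_j^h\ge T_1^h\prod_{i=2}^j(q_i^h-\sigma).$$

These products are bounded away from zero and tend to infinity. For large $H$, independent of $j$, we thus have $T_j^o\ge L_1$. Lemma A3 at the onset $\tau_{j-1}$ gives (B2). Together with (B3), it gives

$$S^v\ge S_-^v\ge T_j^h+u_{j+1}^vT_{j+1}^h\qquad(v\ne h).$$

Hence $T_{j+1}^v=S^v-T_j^h$, and both inequalities hold for $j+1$.

*Convergence to the boundary.* Fix $0<\alpha\le\min\{1/2,\min_{i,v}u_i^v\}$. Then $S_-^o\ge T_j^h+\alpha T_{j+1}^h$; when $o=h$, this uses $\sigma<q_{j+1}^h/3$. For large $H$, Lemma A3 gives

$$\mu\le\exp(-\epsilon\alpha T_j^h)\quad\text{on }[\tau_{j-1}+\alpha T_j^h,\ \tau_j+\alpha T_{j+1}^h].$$

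These intervals cover $[\alpha T_1^h,\infty)$, so $\mu(x(t))\to0$ and the metacommunity is extinction prone. If $\alpha$ is small, (A1) and (B6) also give $\mu\le Ce^{-H/2}$ on $[0,\alpha T_1^h]$. Thus $\sup_t\mu(x(t))\to0$ as $H\to\infty$, uniformly on (B5).

*Persistent solutions.* Suppose $o\ne h$, and let $Z$ be the compact set of states in which $h$ lacks a strategy. The argument of Step 1 shows that Lemma A1 applies to $Z$. Let $N$ be the neighborhood that it provides for $\theta=1/4$. Start the headwater as in (B5), and start the outlet with all frequencies above $1/4$. The preceding estimate, applied to $h$ alone, keeps the solution in $N$ when $H$ is large. Lemma A1 and (A1) complete the proof. ∎

**Proof of Theorem 3.** Assume (a) and take $D_0=I$, so that (5) applies. If the ratios $\nu(r)$ are not all equal, choose $h$ to maximize $\nu(r)$. Then $\nu^o\le\min_{r\ne h}\nu(r)<\nu^h$.

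If they are all equal, choose patches $r,s$ with different relative payoffs, and let $h$ be a third patch. Then

$$\nu^o\le\prod_i\frac{\min\{c_i^r/a^r,\ c_i^s/a^s\}}{\max\{b_i^r/a^r,\ b_i^s/a^s\}}\le\nu(r)=\nu(s)=\nu^h.$$

Equality in the second inequality would require both $r$ and $s$ to attain all six extremes, which is impossible. In either case Theorem 1 gives (b) and the final assertion. Proposition 2 shows that (b) implies (c).

If (a) fails, then for every $D$ a solution that starts with the same frequencies in all patches follows the dynamics of one isolated patch. That patch has an interior solution with $\mu\to0$, by part 3 of Theorem 1. Hence (c) fails. ∎

## Appendix C. Dispersal thresholds

**Proof of Theorem 4.** Fix $d$, on which all constants may now depend. Put

$$q=\frac{c'}{b'},\qquad\mathcal I=\frac{b-d}{1+d},\qquad\mathcal E=\min\left\{c',\frac{c+d}{1+d}\right\}.$$

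Direct calculation shows that $q\mathcal I-\mathcal E$ has the sign of $d_2-d$.

The headwater evolves as an isolated patch, so Lemmas A2 and A3 apply to it. In the outlet,

$$\dot x_i^o=\lambda_ix_i^o+\kappa_ix_i^h,\qquad\lambda_i=\frac{f_i^o}{\bar f^o+d\bar f^h}-1,$$

where $\kappa_i$ lies between positive constants.

Write $y=x_{j+1}^o$ and $z=x_{j+2}^o$. If $h$ contains only strategy $j$, then

$$\frac{\dot y}{y}=\frac{g(y)-d+O(z)}{\bar f^o+d},\qquad\frac{d}{dt}\log\frac zy=\frac{(2b+c)(y-y_0)+O(z)}{\bar f^o+d},\tag{C1}$$

where

$$g(y)=(1-y)\bigl(b(1-y)+cy\bigr),\qquad y_0=\frac{b+c}{2b+c}.$$

Note that $g(y_0)=d_1<b$.

*The case $d>d_1$.* Choose $y_1\in(0,y_0)$ with $g(y_1)<d$. For small $\beta>0$, (C1) makes the region $0<y\le y_1$, $0<z\le\beta y$ forward invariant, and $z/y\to0$ there. So the metacommunity is not permanent.

From now on $d\le d_1$, and hence $\mathcal I>0$. The proof of Lemma A2(a), with the minimum taken over both patches, involves no outside immigrants. For small $\zeta$ and $\eta$ it gives the following fact.

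**(F1)** If $X_j^h(t_0)\ge\eta$ and $X_{j+1}^o\le\eta$ on $[t_0,t_1]$, then $j$ dominates both patches on $[t_0+L,t_1]$. On that interval $\lambda_{j+1}$ is within $\epsilon$ of $\mathcal I$, and $\lambda_{j-1}$ is within $\epsilon$ of $-(c+d)/(1+d)$.

*The case $d<\min\{d_1,d_2\}$.* The polynomial $g-d$ has degree at most two, is positive at $0$ and $y_0$, and is negative at $1$. It therefore has exactly one root $y^*$ in $(0,1)$, and $y^*>y_0$. By (C1), $\lambda_{j+2}>0$ at the state $y=y^*$, $z=0$, $x_j^h=1$.

When $j$ dominates $h$ and $z\le\eta$,

$$\dot y=y\left[\frac{g(y)-d}{1+d+(b-c)y(1-y)}+O(\zeta+\eta)\right]+\kappa_{j+1}x_{j+1}^h,$$

and the last term lies in $[0,K\zeta]$. Fix a small interval around $y^*$. For small $\zeta$ and $\eta$, a solution with $y\ge\eta/C$ enters this interval in bounded time and stays there. After enlarging $L$, we obtain a constant $\mathcal J>0$ with the following property.

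**(F2)** Suppose $X_{j+1}^o(t_0)\ge\eta$, and that on $[t_0,t_1]$ strategy $j$ dominates $h$ and $X_{j+2}^o\le\eta$. Then $y\ge y_0$ and $\lambda_{j+2}\ge\mathcal J$ on $[t_0+L,t_1]$.

Suppose a solution with $\mu(x(0))>0$ has no encounter at any time $t\geq1$. If $h$ lacks a strategy, some $j$ eventually dominates it. Then (F1) forces $X_{j+1}^o$ to reach $\eta$, and (F2) forces $X_{j+2}^o$ to reach $\eta$ at an encounter. So $h$ contains all three strategies and has a sequence of onsets.

At each onset $T^o\ge L_1$ and $S^o>T^h$, by the alternatives in Appendix B, with (F2) and (A1) replacing Lemma A2(c) in the outlet. Following strategy $k=j+2$ through whichever patch has the smaller exclusion rate gives

$$x_k^o(T^o+L)\ge C^{-1}e^{-(\mathcal E+\epsilon)T^o}.$$

By (F2), $\lambda_k\ge\mathcal J$ on $[T^o+L,T^h]$. By (F1), $\lambda_k\ge\mathcal I-\epsilon$ on $[T^h+L,S^o]$. Since $x_k^o\le1$, taking $L_1$ large gives, for all large $j$,

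$$\mathcal J\,(T_j^h-T_j^o)+(\mathcal I-\epsilon)\,T_{j+1}^o\le(\mathcal E+2\epsilon)\,T_j^o.\tag{C2}$$

Also $T_{j+1}^h\ge(q-\sigma)T_j^h$. Because $\mathcal E<q\mathcal I$, these inequalities force $T_j^o/T_j^h\to0$ when $\sigma$ and $\epsilon$ are small. But (C2) also gives $T_j^o/T_j^h\ge\mathcal J/(\mathcal J+\mathcal E+2\epsilon)$. This contradiction and Lemma A1 prove permanence.

*The case $d_2<d\le d_1$.* Here $q\mathcal I<\mathcal E$, and in particular $\mathcal I<b'$. Let $K>0$ bound all the $\lambda_i$. Choose $u\in(0,1)$ and then a small $\sigma$ so that

$$-\mathcal Eu+K(1-u)+q\mathcal I<0,\qquad q-\sigma>\max\{1,\ u(q+\sigma)\}.$$

Consider an onset with $T^o\ge uT^h\ge L_1$. Keep $\varphi^h$ from Lemma A3. Let $\varphi^o$ be the continuous function that vanishes at $0$ and has slopes $-(\mathcal E-\epsilon)$, $K$ and $\mathcal I+\epsilon$ on $[0,T^o]$, $[T^o,T^h]$ and $[T^h,\infty)$, respectively. By (F1),

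$$\int_s^t\lambda_k\le\varphi^o(t)-\varphi^o(s)+C\qquad(0\le s\le t\le S^o).$$

The difference $\varphi^h-\varphi^o$ is nonpositive on $[0,T^h]$ and affine afterwards, so (A2) and (A3) hold.

For small $\epsilon$, the choice of $u$ gives $\varphi^o(t)\le-2\epsilon t$ at $t=T^o$, $T^h$ and $(1+q)T^h$, and hence on all of $[0,(1+q)T^h]$. The lower bound and decay estimate of Lemma A3 therefore hold with $S_-^o=(1+q-\sigma)T^h$. By the choice of $\sigma$, the inequality $T^o\ge uT^h$ passes to the next onset, while $T^h$ grows by a factor of at least $q-\sigma$.

For the initial states (B5), fact (F1) and $\mathcal I<b'$ give (B6) with denominators $b'+2\epsilon$ and $b'-\epsilon$. This starts the induction. The covering argument of Appendix B then gives $\mu(x(t))\to0$, so the metacommunity is not permanent. ∎

**Proof of Proposition 5.** Let $\omega_r=\sum_sp_{sr}$, and define the stochastic matrix

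$$Q(d)_{rs}=\frac{(1-d)1_{r=s}+d\,p_{sr}}{1-d+d\,\omega_r}.$$

By (4), each of $1+\mathcal I_i/m$ and $1-\mathcal E_i/m$ is the spectral radius of $Q(d)F$ for a positive diagonal matrix $F$ independent of $d$.

Karlin (1982, Theorem 5.2) proved that the spectral radius of $((1-d)I+dR)F$ is nonincreasing in $d\in[0,1]$ when $R$ is irreducible and stochastic and $F$ is positive and diagonal. If $P$ is doubly stochastic, then $Q(d)=(1-d)I+dP^T$, and the first assertion follows.

Otherwise the $\omega_r$ are not all equal. We have

$$I-Q(d)=\operatorname{diag}\left(\frac{d\,\omega_r}{1-d+d\,\omega_r}\right)\bigl(I-Q(1)\bigr),$$

so the stationary distribution of $Q(d)$ satisfies

$$\pi_r(d)\propto\pi_r(1)\left(d+\frac{1-d}{\omega_r}\right).$$

When $\omega_r\ne\omega_s$, the ratio $\pi_r(d)/\pi_s(d)$ is strictly monotone in $d$. Hence $\pi(d')\ne\pi(d'')$, and there are a positive vector $\beta$ and a number $\gamma$ with $\pi(d')\cdot\beta<\gamma<\pi(d'')\cdot\beta$.

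Take $b_i^r=\epsilon a\beta_r$ and $c_i^r=\epsilon a\gamma$. Then $\mathcal E_i=\epsilon m\gamma$, and first-order perturbation of the simple Perron root gives

$$\mathcal I_i=\epsilon m\,\pi(d)\cdot\beta+O(\epsilon^2).$$

For small $\epsilon$, inequality (1) is reversed at $d'$ and holds at $d''$. Theorem 1 with one class completes the proof. ∎
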